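\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Beating Adapt-Then-Combine with Uncoordinated Step-Sizes Requires Exponentially Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adapt-Then-Combine (ATC) methods with uncoordinated step-sizes are known to converge geometrically, by a small gain argument. We ask whether a network can converge faster by any means. The agents know their own functions completely, compute for free, and exchange arbitrary strings of bits. For every strongly connected directed graph and all local curvature constants there is a sharp threshold $\lambda^*$, namely the best rate that the small gain theorem certifies for an ATC method with a linear combination filter. In dimension $p$, every geometric rate slower than $\lambda^*$ needs $\Theta(p)$ bits per message, and every faster rate needs $2^{\Theta(p)}$. The lower bound makes no span or oracle assumption, and it holds for any number of rounds in one fixed dimension. The same technique extends the known worst-case lower bounds for static and time-varying networks to all protocols with subexponential messages.
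\end{abstract}

\section{Introduction}

Sensor networks, teams of robots and computing clusters all lead to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\ f(x)=\frac1n\sum_{i=1}^n f^i(x),
\end{equation}
where only agent $i$ knows $f^i$ and the agents talk over the links of a graph. When communication is the bottleneck, the quantity of interest is the factor by which the error falls in each round.

For smooth strongly convex problems, gradient tracking makes this factor smaller than one \cite{NOS}. Its ATC form lets every agent use its own step-size \cite{Xu}. Nedi\'c, Olshevsky, Shi and Uribe \cite{NOSU} used the small gain theorem to prove a geometric rate for this form, and they left the tightness of such rates open. Later work relaxed the conditions on the step-sizes \cite{NIDS,FROST} and computed worst-case rates of particular tracking methods \cite{Tian}. Behind these results lies a question about problem \eqref{eq:problem} itself: which geometric rates can a given network attain?

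The standard answers are the lower bounds of Arjevani and Shamir \cite{AS}, Scaman et al.\ \cite{Scaman} and Kovalev et al.\ \cite{Kovalev}. They are tight up to constant factors on worst-case networks, but they have two restrictions. First, an agent may only form vectors from the span of what it has received, using certain local operations. Oracle arguments remove the span condition \cite{Woodworth}, but they still deny an agent full access to its own data. Second, the dimension must grow with the number of rounds, so these bounds do not limit the geometric rate in any fixed $\R^p$. For a single machine with a gradient oracle, the exact high-dimensional rate is known \cite{DT}, and so are fixed-dimensional lower bounds \cite{NY}.

Lower bounds for unrestricted protocols go back to Tsitsiklis and Luo \cite{TL}; see also \cite{KA}. They count the total number of bits, which is roughly linear in $p$, so they say little about rounds once a message can hold, for instance, a Hessian. Trade-offs between rounds and bits are known for a single round \cite{AS} and for planar linear programs \cite{AKZ}.

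In this paper we determine the optimal geometric rate without either restriction. We consider ATC methods in which agent $i$ uses the step-size that is best for its own function, and we let $\lambda^*$ be the best rate that the small gain theorem certifies for them. Every slower rate is attained with $O(p)$ bits per message. Our main contribution is the converse: \emph{no protocol of any kind attains a faster rate unless its messages are exponentially long in $p$.}

Section \ref{sec:main} gives the model, the algorithm and the main result. Section \ref{sec:proof} contains the analysis, with the proofs of the lemmas deferred to the appendices. Section \ref{sec:disc} discusses consequences, Section \ref{sec:ex} evaluates the threshold on two networks, and Section \ref{sec:concl} concludes.

\textbf{\textit{Notation.}} Superscripts index agents and subscripts index time. The matrix $\vx\in\R^{n\times p}$ has rows $x^1,\dots,x^n$, and $\nabla\boldsymbol f(\vx)$ has rows $\nabla f^i(x^i)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector. Entropies are in nats.

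\section{Definitions, Algorithm and Main Result}\label{sec:main}

There are $n\ge2$ agents on a directed graph with edge set $E$, where $(j,i)\in E$ means that $i$ hears $j$. Let $d_{ij}$ be the length of a shortest path from $j$ to $i$, and let $\Delta=\max_{i,j}d_{ij}$.

\begin{assumption}[\textbf{Connectivity}]\label{as:graph}
The graph is strongly connected.
\end{assumption}

\begin{assumption}[\textbf{Smoothness and strong convexity}]\label{as:f}
Each $f^i$ is $\mu^i$-strongly convex, has an $L^i$-Lipschitz gradient, and satisfies $\|\nabla f^i(0)\|\le1$. Here $0\le\mu^i<L^i$, and at least one $\mu^i$ is positive.
\end{assumption}

The bound on $\nabla f^i(0)$ only fixes the scale. We put $L=\max_iL^i$ and $\bar\mu=\frac1n\sum_i\mu^i$. The solution $x^*$ of \eqref{eq:problem} satisfies $\|x^*\|\le1/\bar\mu$.

\begin{definition}[\textbf{Protocol}]
In each step $k=0,1,\dots$ of a $b$-bit protocol, agent $i$ produces an estimate $x^i_k\in\R^p$ and a message in $\{0,1\}^b$, which is then delivered to its out-neighbors. Both are arbitrary measurable functions of the whole of $f^i$, the messages received earlier, and a shared random seed. The worst-case error is
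\[
\err_k=\sup_{f^1,\dots,f^n}\ \max_i\ \Ex\|x^i_k-x^*\|,
\]
where the functions range over Assumption \ref{as:f}. The protocol has rate $\lambda$ if $\sup_k\lambda^{-k}\err_k<\infty$. We write $b(\lambda,p)$ for the least $b\ge1$ for which such a protocol exists in dimension $p$.
\end{definition}

A protocol may depend on the graph, on $p$ and on all the constants. Separate messages for different neighbors can be concatenated at the cost of a factor $n$ in $b$. Some limit on the messages is necessary, because one exact real number can encode an entire function.

We now describe the algorithm. Let
\[
\alpha_i=\frac2{L^i+\mu^i},\qquad \theta_i=\frac{L^i-\mu^i}{L^i+\mu^i}\in(0,1],\qquad \pi_i=\frac{\alpha_i^{-1}}{\sum_j\alpha_j^{-1}},
\]
and let $D=\diag(\alpha_i)$ and $\Theta=\diag(\theta_i)$. The curvature conditions on $f^i$ hold if and only if $x\mapsto x-\alpha_i\nabla f^i(x)$ is $\theta_i$-Lipschitz. A \emph{filter} is a real $n\times n$ matrix polynomial $W(z)=\sum_{s\ge0}W_sz^s$ such that
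\begin{equation}\label{eq:filter}
[W_s]_{ij}=0\ \text{ for } s<d_{ij},\qquad W(1)=\one\pi^\top .
\end{equation}
The ATC method with filter $W$ is
\begin{subequations}\label{eq:atc}
\begin{align}
\vy_k&=\vx_k-D\nabla\boldsymbol f(\vx_k),\\
\vx_k&=W_0\vy_k+\textstyle\sum_{s\ge1}W_s\hat\vy_{k-s},
\end{align}
\end{subequations}
where $\hat\vy_k$ is a rounded copy of $\vy_k$ and $\hat\vy_k=0$ for $k<0$. The first condition in \eqref{eq:filter} gives every term time to arrive. The second makes $x^*$ a fixed point. The matrix $W_0$ is diagonal, so the implicit part of \eqref{eq:atc} is local. Weights proportional to inverse step-sizes were used in \cite{Mishchenko}, and the design of algorithms as filters follows \cite{LS,OGJ}.

For $\lambda\in(0,1)$, define the optimal loop gain and the threshold by
\begin{equation}\label{eq:gain}
\gamma(\lambda)=\inf_{W,S}\ \max_{|z|=1/\lambda}\big\|S\Theta W(z)S^{-1}\big\|,\qquad
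\lambda^*=\inf\{\lambda:\gamma(\lambda)<1\},
\end{equation}
where $W$ ranges over filters and $S$ over positive diagonal matrices. The threshold depends only on the graph and the constants $(\mu^i,L^i)$.

\begin{theorem}[\textbf{Sharp bandwidth threshold}]\label{thm:main}
Let Assumptions \ref{as:graph} and \ref{as:f} hold. Then $0<\lambda^*<1$. For every $\lambda\in(0,1)\setminus\{\lambda^*\}$ there are constants $c,C>0$, independent of $p$, such that for all $p\ge1$,
\begin{align*}
c\,p\ \le\ &b(\lambda,p)\ \le\ C\,p &&\text{if }\lambda>\lambda^*,\\
c\,2^{cp}\ \le\ &b(\lambda,p)\ \le\ 2^{Cp} &&\text{if }\lambda<\lambda^*.
\end{align*}
In the first case, the upper bound is attained by the ATC method \eqref{eq:atc}.
\end{theorem}

In particular, for any message length that is superlinear and subexponential in $p$, the best attainable rate tends to $\lambda^*$ as $p\to\infty$.

\section{The Small Gain Theorem and Its Converse}\label{sec:proof}

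We begin with the loop gain and the three easier bounds in Theorem \ref{thm:main}.

\begin{lemma}[\textbf{The gain crosses one strictly}]\label{lem:gain}
We have $0<\lambda^*<1$. Moreover, $\gamma(\lambda)<1$ for $\lambda>\lambda^*$, and $\gamma(\lambda)>1$ for $\lambda<\lambda^*$.
\end{lemma}

\begin{lemma}[\textbf{Small gain $\Rightarrow$ geometric rate}]\label{lem:upper}
If $\lambda>\lambda^*$, then some method \eqref{eq:atc} has rate $\lambda$ and uses $O(p)$ bits per message.
\end{lemma}

\begin{lemma}[\textbf{Crude bounds}]\label{lem:crude}
For every $\lambda\in(0,1)$ we have $p\log_2(1/\lambda)\le b(\lambda,p)\le2^{O(p)}$.
\end{lemma}

It remains to prove the exponential lower bound. We first turn the failure of the small gain condition into a geometric object. This object also makes sense for time-varying graphs, where the messages of step $k$ travel along an edge set $E_k$.

\begin{definition}[\textbf{Profile}]
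Let $\sigma,\varepsilon\in(0,1]$. A $(T,\sigma,\varepsilon)$-profile starting at step $k$ consists of vectors $u,v^1,\dots,v^n$ of norm at most one in a real Hilbert space, and closed subspaces $V^i_t$ for $0\le t<T$. With $P^i_t$ the orthogonal projection onto $(V^i_t)^\perp$, they must satisfy:
\begin{itemize}
\item[(P1)] $u=\sum_i\pi_iv^i$;
\item[(P2)] $V^j_{t-1}\subseteq V^i_t$ whenever $j=i$ or $(j,i)\in E_{k+t-1}$;
\item[(P3)] $\|P^i_tv^i\|^2\le(\theta_i^2-\sigma)\|P^i_tu\|^2$ and $\|P^i_tu\|\ge\varepsilon$.
\end{itemize}
\end{definition}

One should think of $u$ as $x^*$, of $v^i$ as $x^*-\alpha_i\nabla f^i(x^*)$, and of $V^i_t$ as what agent $i$ knows after $t$ steps.

\begin{lemma}[\textbf{Large gain $\Rightarrow$ profile}]\label{lem:profile}
If $\gamma(\lambda)>1$, then there are $\sigma,c>0$ such that the fixed graph has a $(T,\sigma,c\lambda^T)$-profile for every $T\ge1$.
\end{lemma}

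The proof is a separation argument of the kind used to show that scaled small gain tests are lossless \cite{MT}. A related duality between algorithm coefficients and orthogonality conditions appears in \cite{DT2}.

\subsection{From Profiles to Arbitrary Protocols}

The next theorem is the core of the paper. It does not use Assumption \ref{as:graph}.

\begin{theorem}[\textbf{Profile $\Rightarrow$ lower bound for all protocols}]\label{thm:lift}
Let a sequence of directed graphs have a $(T,\sigma,\varepsilon)$-profile starting at each of the steps $0,T,2T,\dots$. If
\begin{equation}\label{eq:dim}
p\ \ge\ 3\cdot10^5\,T\sigma^{-2}\varepsilon^{-4}\ln(14nTb),
\end{equation}
then every $b$-bit protocol satisfies
\[
\err_k\ \ge\ \frac1{8L}\Big(\frac{\sigma\varepsilon}{200}\Big)^M\qquad\text{for all }M\ge1\text{ and }k<MT.
\]
\end{theorem}

Condition \eqref{eq:dim} does not involve $M$. The idea is to give each agent a large tree of candidate solutions, with a gradient prescribed at each candidate. Condition (P3) allows one function to fit all the candidates. By (P1), a candidate planted in all the trees is the minimizer. By (P2), the agents can find it only one level per step. Gaussian trees of this shape are familiar from spin glasses \cite{Derrida,HS}.

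Fix $M$, and put
\[
\rho=\frac{\sigma\varepsilon}{50},\qquad \eta=\frac1{14nT},\qquad K=b\,\eta^{-5}.
\]
For $0\le m<M$, take the profile starting at step $mT$; we suppress its dependence on $m$. Set $P^i_{-1}=I$ and $P^i_T=0$, and define
\[
u^i_t=(P^i_{t-1}-P^i_t)u,\qquad v^i_t=(P^i_{t-1}-P^i_t)v^i\qquad(0\le t\le T).
\]
For each $i$, these are orthogonal decompositions of $u$ and $v^i$. Let $G_m$ be a linear map from the span of these finitely many vectors to $\R^p$, with independent $N(0,1/p)$ entries in an orthonormal basis. The maps $G_0,\dots,G_{M-1}$ are independent.

\emph{Blocks.} A block of generation $m$ for agent $i$ is a complete $K$-ary tree with levels $0,\dots,T$. Its nodes carry independent labels, and a label at level $t$ has the law of $(G_mu^i_t,G_mv^i_t)$. For a leaf $a$, let $(X_a,Y_a)$ be the sum of the labels from the root to $a$. The block is \emph{regular} if, for all leaves $a,a'$ (possibly equal), each of $\ip{X_a}{X_{a'}}$, $\ip{X_a}{Y_{a'}}$ and $\ip{Y_a}{Y_{a'}}$ is within $\rho\varepsilon$ of its mean.

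\emph{Tables.} The table of agent $i$ starts with a block of generation $0$. Each leaf of a block of generation $m<M-1$ has one child, which is the root of an independent block of generation $m+1$. We call this law the \emph{prior}. A path from the top of the table to the bottom crosses $M$ blocks and selects a leaf sum $(X_m,Y_m)$ in each. It is \emph{valid} if these $M$ blocks are regular. Its \emph{triple} is
\begin{equation}\label{eq:triple}
x=\sum_m\rho^mX_m,\qquad y=\sum_m\rho^mY_m,\qquad h=\sum_{l<m}\rho^{l+m}\ip{Y_l}{X_m}.
\end{equation}

\begin{lemma}[\textbf{One function fits all paths}]\label{lem:interp}
To every table of agent $i$ one can assign, measurably, a function $H^i$ on $\R^p$ with $\theta_i$-Lipschitz gradient such that $\|\nabla H^i(0)\|\le4$ and $\nabla H^i(x)=y$ for every valid path. Distinct valid paths satisfy $\|x-x'\|\ge\rho^M$.
\end{lemma}

\emph{Planting.} Draw the $n$ tables independently from their priors, and choose an independent uniformly random path in each. Overwrite the labels on the path of agent $i$ by the pairs $(G_mu^i_t,G_mv^i_t)$, using the \emph{same} maps $G_m$ for all agents.

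\begin{lemma}[\textbf{The planted paths stay hidden}]\label{lem:hide}
Let \eqref{eq:dim} hold. Give each agent its table after planting, without marking the planted path. Let the agents exchange $b$-bit messages by any deterministic rule, and let each name a path in step $MT-1$. With probability at least $4^{-M}$, all planted paths are valid and no agent names its planted path.
\end{lemma}

The proof uses the entropy bookkeeping of pointer chasing \cite{NW}. That argument relies on independent inputs, whereas our tables are correlated. We handle the correlation by a change of measure.

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Let $\tau=1/(4L)$, and give agent $i$ the function
\[
f^i(x)=\alpha_i^{-1}\big(\tfrac12\|x\|^2-\tau^2H^i(x/\tau)\big).
\]
By Lemma \ref{lem:interp} and $\alpha_i^{-1}\le L$, Assumption \ref{as:f} holds for every choice of tables. The planted path of agent $i$ has $x=\sum_m\rho^mG_mu$, which is the same for all agents, and $y^i=\sum_m\rho^mG_mv^i$. By (P1), $x=\sum_i\pi_iy^i$. If all planted paths are valid, it follows that
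\[
\sum_i\nabla f^i(\tau x)=\tau\sum_i\alpha_i^{-1}(x-y^i)=0,
\]
so $x^*=\tau x$.

Fix the seed of the protocol and a step $k<MT$. Let agent $i$ name a valid path whose point is closest to $x^i_k/\tau$, or any path if none is valid. On the event of Lemma \ref{lem:hide}, this path is not the planted one. The separation in Lemma \ref{lem:interp} then gives $\|x^i_k-x^*\|\ge\tau\rho^M/2$. Hence the error averaged over the instance is at least $(\rho/4)^M/(8L)$ for every seed. Averaging over the seed completes the proof.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:gain}--\ref{lem:crude} give everything except the exponential lower bound. Let $\lambda<\lambda_1<\lambda^*$. By Lemmas \ref{lem:gain} and \ref{lem:profile}, there are $(T,\sigma,c\lambda_1^T)$-profiles for all $T$. Fix $T$ so large that $\sigma c\lambda_1^T/200>\lambda^T$. If \eqref{eq:dim} holds, then Theorem \ref{thm:lift} shows that $\lambda^{-k}\err_k\to\infty$ along $k=MT-1$. A protocol with rate $\lambda$ must therefore violate \eqref{eq:dim}. This means that $b>e^{c'p}/(14nT)$, where $c'>0$ and $T$ do not depend on $p$.
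\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} covers methods that send Hessians, derivatives of any fixed order, or any local model with a description of subexponential length. None of them improves on $\lambda^*$ in the limit of large $p$. The proof of Lemma \ref{lem:upper} uses only the Lipschitz constants of the local maps. So the fact that these maps are gradients does not improve the threshold either.

Theorem \ref{thm:lift} also gives explicit bounds in polynomial dimension, including for time-varying graphs.

\begin{corollary}\label{cor:two}
There is an absolute constant $C$ with the following property. Let all agents have the same constants $(\mu,L)$, with $\kappa=L/\mu\ge C$. Suppose there are two disjoint sets of agents, of equal size at least $n/4$, such that no chain of messages sent in $r-1$ consecutive steps leads from either set to the other. If $p\ge Cr\kappa^4\ln(nrb)$, then every $b$-bit protocol satisfies
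\[
\err_k\ge\frac1{L\kappa^2}\exp\Big(-\frac{Ck}{r\sqrt\kappa}\Big)\qquad\text{for all }k\ge0 .
\]
\end{corollary}

The proof is in Appendix \ref{app:cor}. Two agents have $r=1$, which is the setting of \cite{AS}. Let $\chi$ be the condition number of the graph Laplacian on $\one^\perp$. The paths of \cite{Scaman} have $r$ of order $\sqrt\chi$, and the stars with moving center of \cite{Kovalev} have $r$ of order $\chi$. Thus the known costs of $\sqrt\kappa$, $\sqrt{\kappa\chi}$ and $\chi\sqrt\kappa$ rounds per digit of accuracy hold for all protocols, in a dimension independent of the accuracy.

The scope of the upper bound should be kept in mind. Each step-size $\alpha_i$ is chosen from local information, but the filter is designed with knowledge of the graph and of all constants. The implicit local step is not charged for, and the constants in Theorem \ref{thm:main} depend on the network and on $\lambda$. In particular, we do not claim that the ATC-DIGing recursion of \cite{NOSU} attains $\lambda^*$.

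\section{Two Examples}\label{sec:ex}

\begin{proposition}
Let all agents have the same constants, with $\kappa=L/\mu$ and $\theta=\frac{\kappa-1}{\kappa+1}$. Then
\[
\gamma(\lambda)=\frac\theta n\sum_{j=0}^{n-1}\lambda^{2j-n+1}\ \text{ on the directed ring},\qquad
\gamma(\lambda)=\frac\theta2\Big(\lambda+\frac1\lambda\Big)\ \text{ on the complete graph}.
\]
\end{proposition}

\begin{proof}
A bound on the gain is a linear matrix inequality in $(S^2,S^2\Theta W)$; see \eqref{eq:lmi}. We may therefore average over the automorphisms of the graph, and assume that $S=I$ and that $W$ is invariant.

On the ring, $d_{ij}=(i-j)\bmod n$. The matrix with entries $\theta(\lambda z)^{j-i}[W(z)]_{ij}$ is then a polynomial, and on $|z|=1/\lambda$ it has the same norm as $\theta W(z)$. Its norm at $z=1$ is the claimed value, so the maximum principle gives the lower bound.

For the upper bound, let $\Pi$ be the cyclic shift along the ring, let $\omega=e^{2\pi\sqrt{-1}/n}$, and put
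\[
B(w)=\prod_{j=1}^{n-1}\frac{w-\lambda\omega^j}{1-\lambda\bar\omega^jw},\qquad W(z)=\frac{B(\lambda z\Pi)}{B(\lambda)}.
\]
This $W$ satisfies \eqref{eq:filter} and has gain $\theta/B(\lambda)$, where $B(\lambda)=n\lambda^{n-1}/\sum_{j=0}^{n-1}\lambda^{2j}$. To make it a polynomial, truncate its Taylor series and restore $W(1)$ with a term in $z^\Delta$. This changes the gain by an arbitrarily small amount.

On the complete graph, an invariant filter acts as a scalar $w_+(z)$ on $\one$ and as a scalar $w_-(z)$ on $\one^\perp$. The constraints are $w_+(0)=w_-(0)$, $w_+(1)=1$ and $w_-(1)=0$. They do not involve $n$, so the gain equals that of the ring with $n=2$.
\end{proof}

On the complete graph this gives $\lambda^*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the rate of Peaceman--Rachford splitting \cite{GB}. For $\kappa=100$ and $n=12$, the threshold is about $0.818$ on the complete graph and about $0.971$ on the directed ring.

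\section{Conclusions and Future Work}\label{sec:concl}

On every fixed strongly connected network, the small gain threshold of ATC with uncoordinated step-sizes is the rate at which the necessary message length jumps from linear to exponential in the dimension. We have not determined $b(\lambda^*,p)$, or the smallest dimension in which Corollary \ref{cor:two} holds. For time-varying graphs we have proved lower bounds, and an exact threshold remains open.

\appendix

\section{Proof of Lemma \ref{lem:gain}}

Write $F=S\Theta WS^{-1}$. By the maximum principle, $\gamma$ is nonincreasing. The filter $z^\Delta\one\pi^\top$ with $S^2=\diag(\pi_i/\theta_i)$ has gain $\lambda^{-\Delta}\sum_i\pi_i\theta_i$. Since $\sum_i\pi_i\theta_i<1$, we get $\lambda^*<1$. The off-diagonal entries of any $F$ vanish at $0$, and $F_{12}(1)F_{21}(1)=\theta_1\theta_2\pi_1\pi_2$. The Schwarz lemma gives $\theta_1\theta_2\pi_1\pi_2\le\lambda^2\gamma(\lambda)^2$, so $\lambda^*>0$.

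It remains to rule out $\gamma(\lambda)=1$ for $\lambda<\lambda^*$. Suppose it holds, and fix $\lambda_1\in(\lambda,\lambda^*)$. By Montel's theorem, a minimizing sequence for $\gamma(\lambda)$ has a subsequence that converges locally uniformly on $|z|<1/\lambda$. Its limit $F$ satisfies $\|F(z)\|\le1$ there, and $\max_{|z|=1/\lambda_1}\|F(z)\|\ge\gamma(\lambda_1)\ge1$. By the maximum principle, there are complex unit vectors $a,a'$ with $a^*F(z)a'=1$ for all $z$. Hence $a'=F(1)^*a$ and $\|F(0)a'\|=1$.

The matrix $F(1)$ has rank one and nonzero diagonal entries $\theta_i\pi_i$, so $a'$ has no zero entry. Since $F(0)$ is a diagonal contraction, it follows that $|F_{11}(0)|=1$. Then $F_{11}$ is constant, which contradicts $F_{11}(1)=\theta_1\pi_1<1$. \qed

\section{Proof of Lemma \ref{lem:upper}}

Fix $\lambda_1\in(\lambda^*,\lambda)$, and choose $W$ and $S$ with gain $\gamma_1<1$ at $\lambda_1$. All implied constants below are independent of $p$, $k$ and the functions. The maximum principle gives $\theta_i|[W_0]_{ii}|<1$, so the local equation in \eqref{eq:atc} is a contraction and has a unique solution.

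We round differences, as in \cite{TL}. Let $\hat y^i_k$ be a point nearest to $y^i_k$ in the lattice $\hat y^i_{k-1}+\lambda^kp^{-1/2}\mathbb Z^p$. Then $\|\hat y^i_k-y^i_k\|\le\lambda^k$.

Put $\vx^*=\one(x^*)^\top$ and $\vy^*=\vx^*-D\nabla\boldsymbol f(\vx^*)$. We have $W(1)\vy^*=\vx^*$ and $\|\vy^*\|_F=O(1)$. The errors $\bq_k=\vx_k-\vx^*$ and $\bz_k=\vy_k-\vy^*$ satisfy
\[
\bq_k=\sum_{s=0}^kW_s\bz_{k-s}+\be_k,\qquad
\be_k=\sum_{s=1}^kW_s(\hat\vy_{k-s}-\vy_{k-s})-\sum_{s>k}W_s\vy^* .
\]
Since $W$ is a polynomial, $\|\be_k\|_F=O(\lambda^k)$. Define $\|\bz\|_{(k)}^2=\sum_{t=0}^k\lambda_1^{-2t}\|S\bz_t\|_F^2$. The Lipschitz bounds and Parseval's identity give the small gain loop
\[
\|\bz\|_{(k)}\le\|\Theta\bq\|_{(k)}\le\gamma_1\|\bz\|_{(k)}+\|\Theta\be\|_{(k)}.
\]
As $\|\Theta\be\|_{(k)}=O((\lambda/\lambda_1)^k)$, both $\|\bq_k\|_F$ and $\|\bz_k\|_F$ are $O(\lambda^k)$.

It follows that the integer vector $\lambda^{-k}\sqrt p\,(\hat y^i_k-\hat y^i_{k-1})$ has Euclidean norm $O(\sqrt p)$, and hence $\ell_1$ norm $O(p)$. It can therefore be written with $O(p)$ bits. In step $k$, agent $i$ broadcasts the code of $\hat y^j_{k-d_{ij}}$ for every $j$. This takes $O(p)$ bits and delivers every term of \eqref{eq:atc} in time. \qed

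\section{Proof of Lemma \ref{lem:crude}}

\emph{Lower bound.} This is the counting argument of \cite{TL}. Let $f^i=\frac{L^i}2\|x\|^2$ for $i\ge2$, and let $f^1=\frac{L^1}2\|x\|^2-\ip gx$ with $g$ uniform in the unit ball. Then $x^*=g/\sum_iL^i$. Given the seed, $x^2_k$ is determined by the $kb$ bits that agent $1$ has sent. Markov's inequality and a comparison of volumes give
\[
\tfrac12\le\Pr\{\|x^2_k-x^*\|\le2\err_k\}\le2^{kb}(2nL\err_k)^p.
\]
Letting $k\to\infty$ yields $2^b\lambda^p\ge1$.

\emph{Upper bound.} Work in stages of $\Delta$ steps, and let $r_m=\lambda^{\Delta m}/\bar\mu$. At the start of stage $m$, all agents know a point $c_m$ with $\|c_m-x^*\|\le r_m$, and they know each $\nabla f^i(c_m)$ to within $\bar\mu r_m$. This holds for $c_0=0$.

Let $\tau=\bar\mu r_{m+1}/3$, and fix a $(\tau/L)$-net of size $2^{O(p)}$ in the ball of radius $r_m$ about $c_m$. Every agent floods its gradients at the net points, to accuracy $\tau$. Each gradient lies in a known ball of radius $O(\tau)$, so it costs $O(p)$ bits. Let $c_{m+1}$ be a net point whose reported average gradient has the smallest norm. This norm is at most $2\tau$, so $\|\nabla f(c_{m+1})\|\le3\tau$ and $\|c_{m+1}-x^*\|\le r_{m+1}$. The agents output $c_m$ during stage $m$. \qed

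\section{Proof of Lemma \ref{lem:profile}}

Let $\Gamma=\gamma(\lambda)>1$. Consider the linear space of pairs $(Q,A)$, where $Q=\diag(q_i)$ is real and $A(z)=\sum_sA_sz^s$ is a real matrix polynomial with $[A_s]_{ij}=0$ for $s<d_{ij}$ and $A(1)=Q\Theta\one\pi^\top$. On the unit circle $|\zeta|=1$, put
\begin{equation}\label{eq:lmi}
N_{Q,A}(\zeta)=\begin{pmatrix}\Gamma Q&-A(\zeta/\lambda)\\-A(\zeta/\lambda)^*&\Gamma Q\end{pmatrix}.
\end{equation}
This function is everywhere positive definite exactly when $Q\succ0$ and the filter $W=(Q\Theta)^{-1}A$ has gain below $\Gamma$ with $S=Q^{1/2}$. By \eqref{eq:gain}, this never happens.

The everywhere positive definite functions form an open convex cone in the real Banach space of continuous Hermitian matrix functions on the circle. By the Hahn--Banach theorem, some continuous linear functional $\Psi$ is positive on this cone and vanishes on every $N_{Q,A}$.

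On Laurent polynomials with coefficients in $\R^{2n}$, define the positive semidefinite form $\ip\phi\psi=\frac12\Psi(\phi\psi^*+\psi\phi^*)$. Taking the quotient and the completion gives a real Hilbert space, in which multiplication by $\zeta$ is an orthogonal operator $U$. Let $e_1,\dots,e_{2n}$ be the standard basis, and for $t\in\mathbb Z$ put
\[
\phi^i_t=\lambda^tU^te_i,\qquad \psi^i_t=\lambda^tU^te_{n+i}.
\]
The vectors $\phi^i_0,\psi^i_0$ are not all zero, because $\Psi(I)>0$. The identity $\Psi(N_{Q,A})=0$ reads
\begin{equation}\label{eq:dual}
\Gamma\sum_iq_i\big(\|\phi^i_0\|^2+\|\psi^i_0\|^2\big)=2\sum_{i,j,s}[A_s]_{ij}\ip{\phi^i_0}{\psi^j_{-s}}.
\end{equation}
Define
\[
v^j=\psi^j_{-\Delta},\qquad u=\sum_j\pi_jv^j,\qquad
V^i_t=\overline{\operatorname{span}}\{\psi^j_s-\psi^j_{s-1}:\ 1\le j\le n,\ s\le t-d_{ij}\}.
\]
Then (P1) holds, and (P2) follows from the triangle inequality for $d$.

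Take $Q=0$ and let $A$ have the single nonzero entry $z^s-z^{s+1}$ in position $(i,j)$, with $s\ge d_{ij}$. Then \eqref{eq:dual} shows that $\phi^i_0\perp V^i_0$. Next take $q_i=1$, all other $q_j=0$, and $A=z^\Delta Q\Theta\one\pi^\top$. This gives
\begin{equation}\label{eq:row}
\Gamma\big(\|\phi^i_0\|^2+\|\psi^i_0\|^2\big)=2\theta_i\ip{\phi^i_0}{P^i_0u}\le\Gamma\|\phi^i_0\|^2+\frac{\theta_i^2}\Gamma\|P^i_0u\|^2 .
\end{equation}
Since $\psi^i_0-v^i\in V^i_0$, we obtain
\[
\|P^i_0v^i\|\le\|\psi^i_0\|\le\Gamma^{-1}\theta_i\|P^i_0u\|.
\]

For $t\ge0$ we have $V^i_t=U^tV^i_0$, and $\lambda^tU^tv^j-v^j=\psi^j_{t-\Delta}-\psi^j_{-\Delta}\in V^i_t$. Therefore
\[
P^i_tv^j=\lambda^tU^tP^i_0v^j,\qquad P^i_tu=\lambda^tU^tP^i_0u.
\]
The first inequality of (P3) thus holds for all $t$, with $\sigma=(1-\Gamma^{-2})\min_i\theta_i^2$.

By the equality in \eqref{eq:row}, $P^i_0u\ne0$ for some $i$. For every $j$ we have $V^j_0\subseteq V^i_\Delta$, so $\|P^j_0u\|\ge\lambda^\Delta\|P^i_0u\|>0$. Scale $u,v^1,\dots,v^n$ by a common factor so that their norms are at most one. The second inequality of (P3) then holds with $\varepsilon=c\lambda^T$, where $c=\min_j\|P^j_0u\|$. \qed

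\section{Proof of Lemma \ref{lem:interp}}

We drop the index $i$ and use the following extension theorem \cite{Wells,THG}. Suppose that every two members of a finite set of triples in $\R^p\times\R^p\times\R$ satisfy
\begin{equation}\label{eq:wells}
\big|h-h'-\tfrac12\ip{y+y'}{x-x'}\big|\le\frac{\theta^2\|x-x'\|^2-\|y-y'\|^2}{4\theta}.
\end{equation}
Then there is a function $H$ with $\theta$-Lipschitz gradient such that $H(x)=h$ and $\nabla H(x)=y$ for each triple. (This is smooth convex interpolation applied to $H+\frac\theta2\|\cdot\|^2$. The interpolant in \cite{THG} is explicit and depends measurably on the data.)

In a regular block, $\|X_a\|,\|Y_a\|\le3/2$. Since $\rho\le1/50$, the triple of a valid path has $\|x\|,\|y\|,|h|\le2$. Hence an interpolant satisfies $\|\nabla H(0)\|\le\|y\|+\theta\|x\|\le4$. If no path is valid, we take $H=0$. It remains to check \eqref{eq:wells} and the separation.

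Consider two valid paths that first differ in generation $m$. Splitting the sums \eqref{eq:triple} at $m$ gives
\[
x=\bar x+\rho^m\tilde x,\qquad y=\bar y+\rho^m\tilde y,\qquad h=\bar h+\rho^m\ip{\bar y}{\tilde x}+\rho^{2m}\tilde h.
\]
The barred terms are common to both paths, and $(\tilde x,\tilde y,\tilde h)$ is the triple formed from generations $m$ onward. Each side of \eqref{eq:wells} equals $\rho^{2m}$ times the same expression in the tilded triples. So it suffices to treat $m=0$.

In that case write
\[
x=X+\rho\hat x,\qquad y=Y+\rho\hat y,\qquad h=\rho\ip Y{\hat x}+\rho^2\hat h,
\]
where $\|\hat x\|,\|\hat y\|,|\hat h|\le2$, and likewise for the second path. Let $t<T$ be the last level that the two paths share, and put $s=\|P_tu\|$. By (P3), $s\ge\varepsilon$, so $\rho\le\sigma s/50$. Under the prior,
\[
\Ex\|X-X'\|^2=2s^2,\qquad \Ex\|Y-Y'\|^2=2\|P_tv\|^2\le2(\theta^2-\sigma)s^2,\qquad \Ex\ip{Y+Y'}{X-X'}=0.
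\]
By regularity, each of these three quantities is within $4\rho\varepsilon\le4\rho s$ of its mean. In particular, $\|X-X'\|\le2s$ and $\|Y-Y'\|\le2s$. Expanding the squares gives
\[
\|x-x'\|^2\ge2s^2-20\rho s,\qquad \|y-y'\|^2\le2(\theta^2-\sigma)s^2+20\rho s+16\rho^2.
\]
The numerator on the right of \eqref{eq:wells} is therefore at least $2\sigma s^2-41\rho s\ge\sigma s^2$. The expression inside the absolute value on the left equals
\begin{align*}
&-\tfrac12\ip{Y+Y'}{X-X'}+\tfrac\rho2\ip{Y-Y'}{\hat x+\hat x'}-\tfrac\rho2\ip{\hat y+\hat y'}{X-X'}\\
&\qquad+\rho^2\big(\hat h-\hat h'-\tfrac12\ip{\hat y+\hat y'}{\hat x-\hat x'}\big).
\end{align*}
Its absolute value is at most $2\rho s+8\rho s+12\rho^2\le11\rho s\le\sigma s^2/4$. Since $\theta\le1$, this proves \eqref{eq:wells}.

Finally, $\|x-x'\|\ge s\ge\rho$ when $m=0$. For general $m$ this becomes $\|x-x'\|\ge\rho^{m+1}\ge\rho^M$. \qed

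\section{Proof of Lemma \ref{lem:hide}}

\subsection*{(i) Blocks are usually regular}

For $0<\epsilon\le1$ we have $\Pr\{|\chi^2_p/p-1|>\epsilon\}\le2e^{-p\epsilon^2/8}$. By polarization, each inner product in the definition of regularity deviates from its mean by more than $\rho\varepsilon$ with probability at most $4e^{-p\rho^2\varepsilon^2/8}$. Condition \eqref{eq:dim} gives $p\rho^2\varepsilon^2/8\ge3T\ln K$. So a block drawn from the prior is irregular with probability at most $12K^{2T}K^{-3T}\le\eta$.

\subsection*{(ii) Moves and symbols}

Divide the run into \emph{moves} $r=(m,t)$, where $0\le m<M$ and $0\le t\le T$, in lexicographic order. Write $r^-$ for the move before $r$. In move $(m,t)$, each agent first emits a \emph{symbol}. We then \emph{uncover} the node of its planted path at level $t$ of generation $m$, together with its label. Uncovering is only a device of the analysis.

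The symbol is empty if $t=0$. Otherwise it is the message of step $mT+t-1$, with two changes.
\begin{itemize}
\item In the last move, whose message is never used, the message is replaced by a \emph{guess} in $\{1,\dots,K\}$. The guess is the position, among its siblings, of the last node of the named path.
\item If $t=1$, we append a bit that is delivered to nobody. It tells whether the block of generation $m$ on the planted path is regular.
\end{itemize}
The entropy of a symbol is thus at most $J=1+b+\ln K$. Since $1/\eta\ge28$, we have
\begin{equation}\label{eq:K}
1+J\le b\big(4+5\ln(1/\eta)\big)\le b/\eta=K\eta^4 .
\end{equation}

Given the messages it has received and the nodes uncovered earlier, an agent's symbols are determined by its table. Let $R^i_r$ be the set of tables that would produce the symbols emitted by agent $i$ up to and including move $r$. Let $w^i_r$ be the law of a table in which the labels uncovered up to move $r$ are fixed and all other labels are drawn independently from the prior. Before the first move, $R^i$ is the set of all tables and $w^i$ is the prior.

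Given all planted paths and their labels, the tables are independent. A given sequence of symbols therefore has conditional probability
\begin{equation}\label{eq:real}
\prod_iw^i_{\rm last}(R^i_{\rm last}).
\end{equation}

\subsection*{(iii) A simulated run}

Draw the planted paths and labels as before, but produce the symbols differently. In move $r$, agent $i$ uses fresh randomness to draw a table from $w^i_{r^-}(\,\cdot\mid R^i_{r^-})$, and it emits the symbol that this table would produce. It emits a default symbol if the conditioning event is null. Put
\[
\Lambda^i_r=\frac{w^i_r(R^i_r)}{w^i_{r^-}(R^i_r)}.
\]
Consider a sequence of symbols along which all these ratios are defined and positive. Its probability in the simulation is $\prod_{i,r}w^i_{r^-}(R^i_r)/w^i_{r^-}(R^i_{r^-})$. Multiplying by $\prod_{i,r}\Lambda^i_r$ gives a product that telescopes to \eqref{eq:real}. Thus $\prod_{i,r}\Lambda^i_r$ is the likelihood ratio of the real run to the simulated one.

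Let $\mathcal F_m$ denote all randomness of the simulation from generations before $m$. The simulation has the following property.

\medskip
\noindent$(\star)$ \emph{Condition on $\mathcal F_m$ and on everything that agent $i$ has received, emitted or had uncovered, up to and including its symbol in move $(m,t)$. Then the node uncovered in this move is uniform among its siblings, and its label has the prior law.}
\medskip

For $t=0$ this is clear, since $G_m$ is independent of $\mathcal F_m$. Let $t\ge1$. The labels of agent $i$ at levels below $t$ are images under $G_m$ of vectors in $V^i_{t-1}$. By (P2) and induction on $t$, all the conditioning data are functions of $\mathcal F_m$, the fresh randomness, the planted positions at levels below $t$, and images under $G_m$ of vectors in $V^i_{t-1}$. The vectors $u^i_t$ and $v^i_t$ are orthogonal to $V^i_{t-1}$, so their Gaussian images are independent of these data. The new position is independent of them as well. This proves $(\star)$.

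\subsection*{(iv) One move}

Under $w^i_r(\,\cdot\mid R^i_r)$, consider the joint law of the labels of all strict descendants of the node uncovered in move $r$. Let $\delta^i_r$ be its relative entropy with respect to the prior. Before the first move, this refers to the whole table and equals $0$.

Fix an agent, drop the index $i$, and condition on $\mathcal F_m$ and on the agent's data before move $r=(m,t)$. The labels counted by $\delta_{r^-}$ form $K'$ subtrees that are independent under the prior, where $K'=1$ if $t=0$ and $K'=K$ otherwise. We use three standard facts.
\begin{itemize}
\item Conditioning on the symbol raises the expected relative entropy by at most the entropy of the symbol.
\item Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
\item The relative entropy of a subtree is that of its root label plus the expected conditional relative entropy of the remaining labels.
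\end{itemize}
After the symbol is emitted, the density of the root label of a subtree with respect to its prior is exactly $\Lambda_r$, viewed as a function of the uncovered node and label. The conditional relative entropy of the remaining labels is $\delta_r$. By $(\star)$, we obtain $\Ex\Lambda_r=1$ and
\begin{equation}\label{eq:move}
\Ex\big[\Lambda_r\ln\Lambda_r-\Lambda_r+1+\Lambda_r\delta_r\big]\le
\begin{cases}\delta_{r^-},&t=0,\\(\delta_{r^-}+J)/K,&t\ge1,\end{cases}
\end{equation}
where $\Lambda_r\delta_r$ is read as $0$ when $\Lambda_r=0$.

Put $\tau_0=\eta^2$, and $\tau_t=\eta^3$ for $t\ge1$. Call move $r=(m,t)$ \emph{good} for the agent if $\Lambda_r\ge1-\eta$ and $\delta_r\le\tau_t$. If the previous move was good, or there was none, then \eqref{eq:K} shows that the right side of \eqref{eq:move} is at most $\eta\tau_t$. The integrand in \eqref{eq:move} is nonnegative. It is at least $\tau_t/2$ when the move is not good, because $\Lambda\ln\Lambda-\Lambda+1\ge(1-\Lambda)^2/2$ on $[0,1]$. By Markov's inequality, the move fails to be good with probability at most $2\eta$.

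\subsection*{(v) All generations}

Say that generation $m$ \emph{succeeds} if, for every agent, all moves of that generation are good, the appended bit says ``regular'', and, when $m=M-1$, the guess is wrong. Condition on $\mathcal F_m$, and suppose that the earlier generations have succeeded. For each agent there are three ways to fail.
\begin{itemize}
\item Some move is the first that is not good. By (iv), this has probability at most $2\eta(T+1)$.
\item Move $(m,0)$ is good and the bit says ``irregular''. The root label has the prior law by $(\star)$. By Pinsker's inequality, the other labels drawn in move $(m,1)$ are within total variation distance $\eta$ of their prior. By (i), this event has probability at most $2\eta$.
\item The guess is right. By $(\star)$, this has probability at most $1/K\le\eta$.
\end{itemize}
The total failure probability is at most $n\eta(2T+5)\le1/2$. Hence all generations succeed in the simulation with probability at least $2^{-M}$.

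This event is determined by the planted paths, their labels and the symbols. On it, the likelihood ratio is at least $(1-\eta)^{n(T+1)M}\ge2^{-M}$. So in the real run the event has probability at least $4^{-M}$. There, the bits certify that all planted paths are valid, and the wrong guesses show that no agent has named its planted path. \qed

\section{Proof of Corollary \ref{cor:two}}\label{app:cor}

We turn the alternating chain of \cite{AS,Scaman} into a profile. Call the two sets $\mathcal A_0$ and $\mathcal A_1$, and let each have $an$ agents. Let $\theta=\frac{\kappa-1}{\kappa+1}$, and choose $\beta\in(0,1)$ with
\[
\theta^2\big(1-2a+a\beta+a/\beta\big)=1 .
\]
Since $a\in[1/4,1/2]$, the number $\ln(1/\beta)$ is of order $\kappa^{-1/2}$.

In $\ell_2$, let $u$ be proportional to $\sum_{l\ge0}\beta^le_l$, with $\|u\|=\beta$. For agents outside the two sets, put $v^i=\theta^2u$. For $i\in\mathcal A_0$, obtain $v^i$ from $\theta^2u$ by dividing the even coordinates by $\beta$ and multiplying the odd ones by $\beta$. For $i\in\mathcal A_1$, do the opposite. Then $\|v^i\|\le1$, and (P1) holds by the choice of $\beta$.

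Count steps from the start of the profile. For $lr\le t<(l+1)r$, let $V^i_t$ be spanned by $e_0,\dots,e_{l-1}$, together with $e_l$ if $i$ belongs to $\mathcal A_{l\bmod2}$ or can be reached from it by messages of steps $lr,\dots,t-1$. Then (P2) holds.

By hypothesis, the range of $P^i_t$ starts at an odd coordinate for $i\in\mathcal A_0$ and at an even coordinate for $i\in\mathcal A_1$. In both cases, $P^i_tv^i$ is $\theta^2P^i_tu$ with consecutive coordinates swapped in pairs. Thus $\|P^i_tv^i\|=\theta^2\|P^i_tu\|$ for every agent. For large $\kappa$ we have $\theta^2-\theta^4\ge1/\kappa$, so we may take $\sigma=1/\kappa$.

Let $N$ be the largest integer with $\beta^{N+1}\ge\kappa^{-1/4}$; it is of order $\sqrt\kappa\ln\kappa$. Since $\|P^i_tu\|\ge\beta^{l+2}$, we have a profile with $T=Nr$ and $\varepsilon=\kappa^{-1/4}$ starting at any step. For $C$ large, the assumption on $p$ implies \eqref{eq:dim}. Theorem \ref{thm:lift} with $M=\lfloor k/T\rfloor+1$ gives the claim. \qed

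\end{document}
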